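# The Price of Window-by-Window Safety in Impulse Response Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smoothing an estimated impulse response function can lower the total mean squared error (MSE) while raising it sharply at the horizons a given reader cares about. Call an estimator *$k$-safe* if, whatever the truth, its MSE is no larger than that of the unsmoothed estimator on every window of $k$ or more consecutive horizons. I determine the cost of this guarantee in the normal model with known covariance matrix. Suppose the eigenvalues of that matrix are bounded above and the variances are bounded away from zero. Then, for large $k$, any estimator can be made $k$-safe while adding at most $\exp\{-\Lambda_k+o(k)\}$ to its MSE at each horizon when the truth is smooth. The exponent $\Lambda_k$ is explicit, is of order $k$, and cannot be improved by any method. With stationary errors, this gives a sharp logarithmic threshold for the window length at which optimal smoothing remains possible. I also prove two limitations. With banded covariance and enough horizons, the only safe estimator that uses just nearby horizons is the unsmoothed one. With random walk errors, the relative gain from safe smoothing vanishes at distant horizons.

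*Keywords:* impulse response function, James-Stein estimator, large deviations, local projection, minimax estimation, shrinkage.

## 1 Introduction

An estimated impulse response function (IRF) is seldom read as a whole. One reader wants the first two quarters, another the peak, and a third the persistence after three years. Plagborg-Møller (2016) proposes smoothing the local projection estimator of Jordà (2005). For his projection shrinkage estimator, he gives conditions under which smoothing lowers the MSE summed over all $n$ horizons. That guarantee does not extend to the individual reader. In his Table 1, a design in which total MSE falls also has an impact MSE 3.6 times that of the unsmoothed estimator.

No estimator can improve on the unsmoothed one at every single horizon. In this paper I ask what can be achieved between one horizon and all of them. How much of the benefit of smoothing survives if we insist on doing no harm over any window of at least $k$ consecutive horizons?

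Almost all of it survives once $k$ is large. I work in the normal model with known covariance matrix $\Sigma$, and construct a rule that takes an arbitrary *pilot* estimate and returns a $k$-safe one. The pilot could be a smoother with a data-driven penalty, or a Vector Autoregression (VAR). The rule moves each response from the unsmoothed estimate toward the pilot, by a weight that falls when any nearby window looks jagged. Safety holds under an explicit inequality that does not involve the pilot.

The main result identifies the price of safety. Assume that the eigenvalues of $\Sigma$ are bounded above and its diagonal is bounded away from zero. For large $k$ and smooth IRFs, the rule adds at most $\exp\{-\Lambda_k+O(k^{3/4})\}$ to the pilot's MSE at each horizon, uniformly in $n$. Conversely, every $k$-safe estimator has MSE at least $\exp\{-\Lambda_k-O(k^{4/5})\}$ at some horizon, at every IRF. Here $\Lambda_k$ is the smallest Chernoff exponent, across windows, for the event that the noise has twice its expected sum of squares.

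With white noise, $\Lambda_k=(1-\log2)k/2$. As $n\to\infty$, an average MSE of order $n^{-a}$ on smooth IRFs can therefore be retained if $k$ exceeds
$$\frac{2a}{1-\log 2}\,\log n$$
by a fixed factor. It cannot be retained if $k$ falls short by a fixed factor. I obtain the corresponding threshold for all stationary errors with bounded spectral density.

Although the guarantee is local, the estimator cannot be. If $\Sigma$ is banded and $n$ is large relative to $k$ and the bandwidth, any safe rule that uses only nearby horizons equals the unsmoothed estimator. Some limit on error persistence is also needed: with random walk errors and fixed $k$, safe smoothing gains almost nothing at distant horizons.

**Literature.** The dominance result of Plagborg-Møller (2016) builds on Oman (1982) and Hansen (2016), and concerns one loss function chosen in advance. Barnichon & Brownlees (2019) smooth local projections with splines. Nemtyrev & Boldea (2026) and Chen, Pesavento & Vonnak (2026) combine them with VARs using horizon-specific weights. Any of these estimators can serve as the pilot.

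The closest theoretical work is by Brown (1975) and Shinozaki (1980), who ask when one estimator dominates under a whole class of quadratic losses. I do not claim the mere existence of a $k$-safe improvement as new. If $\Sigma=I_n$ and $k\ge3$, the James & Stein (1961) estimator with constant at most $2(k-2)$ is $k$-safe. However, even at its shrinkage target it removes at most a fraction $4k/n$ of the MSE. The rule here removes all but an exponentially small fraction, whatever $n$ is. I am not aware of earlier work on the gain attainable under window-by-window dominance.

Efron & Morris (1972) limit the damage that shrinkage does to single coordinates, but allow it to be positive. Li & Hwang (1984) shrink toward linear smoothers. My weights resemble the block James-Stein rules of Cai (1999) and Cai & Silverman (2001), where logarithmic block lengths also arise from chi-squared tails. Those rules are not designed to dominate on all overlapping windows. My lower bound belongs to the study of doing well at a point (Bickel, 1983), and uses a change of measure as in Brown & Low (1996). Guarantees on every interval have an analogue in online learning (Daniely, Gonen & Shalev-Shwartz, 2015).

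**Outline.** Section 2 defines safety and the estimator. Section 3 proves safety, Section 4 finds its price, and Section 5 gives the two limitations. Section 6 lists open questions. Appendix A collects notation and auxiliary facts, and Appendix B contains the proofs.

## 2 Overview and examples

I first define the guarantee and show that projection shrinkage does not provide it. I then describe the new estimator.

### 2.1 Safety on windows

We observe $\hat\theta\sim N(\theta,\Sigma)$, where $\theta=(\theta_0,\dots,\theta_{n-1})'$ is the unknown IRF and $\Sigma$ is known and positive definite. In applications, $\hat\theta$ is $\sqrt T$ times an initial IRF estimate from a sample of size $T$. An *estimator* is a possibly randomized function of $\hat\theta$.

A *window* is a set of consecutive horizons. The MSE of $\delta$ on the window $I$ is
$$R_I(\delta,\theta)=\sum_{i\in I}E_\theta(\delta_i-\theta_i)^2 .$$
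For $k\le n$, I call $\delta$ **$k$-safe** if
$$R_I(\delta,\theta)\le\operatorname{tr}\Sigma_I\quad\text{for all }\theta\in\mathbb R^n\text{ and all windows }I\text{ with }|I|\ge k .$$
The right-hand side is the MSE of $\hat\theta$ on $I$. Safety becomes more demanding as $k$ falls. For $k\le2$, only $\hat\theta$ is $k$-safe, by admissibility in one and two dimensions (James & Stein, 1961) and the sufficiency argument in Appendix A.1.

**Projection shrinkage.** Let $\Sigma=I_n$, let $P$ project off polynomials of fixed degree $p$, and put $\tau=n-p-1$. The estimator of Plagborg-Møller (2016) is then
$$\hat\theta-\min\{\tau/\|P\hat\theta\|^2,1\}P\hat\theta .$$
Any window $I$ with $|I|\ge p+2$ supports a unit vector $v$ with $Pv=v$. At $\theta=\sqrt\tau\,v$, the shrinkage factor converges in probability to $1/2$ as $n\to\infty$, so the error in direction $v$ is $-(1/2+o_p(1))\sqrt n$. The MSE on $I$ is thus at least $(1/4-o(1))n$, against $|I|$ without smoothing. This is the phenomenon that motivated Efron & Morris (1972).

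### 2.2 The safe smoother

The rule has three inputs besides $k$:

- a pilot $\tilde\theta$;
- a fixed $n\times n$ matrix $S$, typically a moving average;
- constants $c>0$, $q\in(0,1]$ and $\eta\ge0$.

The pilot may be any random vector. In particular, it may be discontinuous in $\hat\theta$ or use other features of the data.

Define the residuals and their covariance with $\hat\theta$ by
$$B=I_n-S,\qquad r=B\hat\theta,\qquad C=\Sigma B'.$$
Throughout I require $C_{ii}>0$ for all $i$, and I write $t_J=\sum_{j\in J}C_{jj}$. Let $\mathcal J$ be the set of windows with $k\le|J|\le2k-1$, and let $d(i,J)$ be the distance from horizon $i$ to $J$. The weight at horizon $i$ is
$$w_i=\left[\max\left\{1,\ \max_{J\in\mathcal J}\ q^{d(i,J)}\,\frac{\|r_J\|^2}{c\,t_J}\right\}\right]^{-1}. \tag{1}$$
Let $\bar\theta_i$ be the point of $[(S\hat\theta)_i-\eta,\ (S\hat\theta)_i+\eta]$ closest to $\tilde\theta_i$. The *safe smoother* is
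$$\hat\delta_i=(1-w_i)\hat\theta_i+w_i\bar\theta_i . \tag{2}$$

Each window proposes a James-Stein factor, and each horizon obeys the most cautious proposal after discounting for distance. The discounting makes the weights nearly constant within a window. A jagged stretch therefore switches smoothing off gradually, and matters little far away. Clipping limits how much the pilot can correlate with the noise, and it can only help when the clipping interval contains $\theta_i$.

## 3 Mean squared error on every window

This section gives a finite-sample condition for safety and then allows $\Sigma$ to be estimated.

The condition uses a measure $\psi$ of the inverse effective dimension of a window:
$$\psi=\psi_0+\max_{I\in\mathcal J}\frac{\|v_I\|}{\sqrt{t_I}},\qquad \psi_0=\max_{J\in\mathcal J}\max_{i\in J}\frac{C_{ii}}{t_J},\qquad v_i^2=\max_{J\in\mathcal J}\frac1{t_J}\sum_{j\in J\setminus\{i\}}C_{ij}^2 .$$
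If $C=I_n$, then $\psi=1/k$. Put $\zeta=\eta\max_{I\in\mathcal J}\sqrt{|I|/t_I}$ and $s=\max_{I\in\mathcal J}\sqrt{\operatorname{tr}\Sigma_I/t_I}$, and define the margin
$$\mu=2q^{2k-2}-c-4\psi-\zeta\left(2s+2\sqrt c+\frac{4\psi}{\sqrt c}+\zeta\right). \tag{3}$$

**Proposition 1.** *For every pilot, every $\theta$ and every $I\in\mathcal J$,*
$$R_I(\hat\delta,\theta)\le\operatorname{tr}\Sigma_I-\mu\,t_I\,E_\theta\Big[\max_{i\in I}w_i\Big].$$
*Hence $\hat\delta$ is $k$-safe if $\mu\ge0$. If $\mu>0$, it has strictly smaller MSE than $\hat\theta$ on every window of length at least $k$, at every $\theta$.*

When $C=I_n$, $q=1$ and $\eta=0$, the condition $\mu\ge0$ reads $ck\le2(k-2)$. This is the James-Stein range for a single block of length $k$. The remaining terms in (3) pay for correlation, discounting and the pilot.

**Corollary 1.** *Let $k\ge3$ and $\eta=0$.*

*(a) For any $\Sigma$, the choice $B=\Sigma^{-1}$ gives $\mu>0$ for suitable $c>0$ and $q<1$.*

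*(b) Let $\Sigma=I_n$, and let $(Sx)_i$ average $x$ over a window of $b\ge2$ horizons containing $i$. Suppose $q<1$ and*
$$c<2q^{2k-2}-\frac4k-\frac4{b-1}.$$
*Then $\hat\delta$ is $k$-safe. If $\max_j|(B\theta)_j|\le1$, it lowers the MSE on every window of length at least $k$ by a positive fraction that depends only on $(k,b,c,q)$.*

Part (a) uses the device of Berger (1976). Part (b) applies with $k=3$ whenever $b\ge8$, so even three-horizon safety is compatible with a gain that does not fade as $n$ grows. A less extreme valid choice is $k=12$, $b=25$, $q=0.995$ and $c=1.25$.

**Estimated covariance matrix.** The guarantee holds asymptotically under the conditions of Plagborg-Møller (2016, Assumption 1), with no restriction on the sequence of true IRFs.

**Corollary 2.** *Fix $n$, and let $\beta_T\in\mathbb R^n$ be any sequence. Suppose $\sqrt T(\hat\beta-\beta_T)\to_d N(0,\Sigma)$, $\hat\Sigma\to_p\Sigma$, and $T\|\hat\beta-\beta_T\|^2+\|\hat\Sigma\|$ is uniformly integrable. Apply (2) to $\hat\theta=\sqrt T\hat\beta$ with any pilots, replacing $t_J$ by $\hat t_J=\max\{\operatorname{tr}(\hat\Sigma B')_J,1/T\}$. If $(S,c,q,\eta)$ are fixed and $\mu\ge0$ at $\Sigma$, then for every window with $|I|\ge k$,*
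$$\limsup_{T\to\infty}\ \sum_{i\in I}E\big(\hat\delta_i-\sqrt T\beta_{T,i}\big)^2\le\operatorname{tr}\Sigma_I .$$

## 4 The price of safety

I now bound the loss from replacing the pilot with (2), and show that no other construction has a better exponent.

For a positive definite matrix $A$ with largest eigenvalue $\rho(A)$, define
$$\Lambda(A)=\max_{0\le\nu<1/\rho(A)}\Big\{\nu\operatorname{tr}A+\tfrac12\log\det(I-\nu A)\Big\},\qquad \Lambda_k=\min_{J\in\mathcal J}\Lambda(\Sigma_J). \tag{4}$$
$\Lambda(A)$ is the Chernoff exponent of the event $\|U\|^2\ge2\operatorname{tr}A$ for $U\sim N(0,A)$. It is comparable to the effective rank $\operatorname{er}(A)=\operatorname{tr}A/\rho(A)$:
$$\tfrac12(1-\log2)\operatorname{er}(A)\le\Lambda(A)\le\tfrac12\operatorname{er}(A). \tag{5}$$

The factor 2 has a simple origin. Setting the estimate to zero on a window is harmless exactly when the signal's sum of squares is at most the expected sum of squares of the noise. A safe rule must therefore react when the data have twice the latter, and noise alone occasionally triggers the reaction.

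### 4.1 Upper bound

**Assumption 1.** *For some $K\ge1$, $\rho(\Sigma)\le K$ and $\Sigma_{ii}\ge1/K$ for all $i$.*

This allows heteroskedasticity and nonstationary correlation. By (5), it implies that $\Lambda_k$ is of order $k$.

**Proposition 2.** *Let Assumption 1 hold, and let every row of $S$ have Euclidean norm at most $1/k$. There are constants $K_1,K_2,k_0$, depending only on $K$, such that the following holds for $k_0\le k\le n$. Set*
$$q=\exp(-k^{-5/4}),\qquad \eta=k^{-1/4},\qquad c=2-K_1k^{-1/4}.$$
*Then $\hat\delta$ is $k$-safe for every pilot. Moreover, if horizon $i$ and the IRF $\theta$ satisfy*
$$|\theta_j-(S\theta)_j|\le\tfrac12\,\eta\,q^{-|i-j|/2}\quad\text{for all }j, \tag{6}$$
*then*
$$E_\theta(\hat\delta_i-\theta_i)^2\le E_\theta(\tilde\theta_i-\theta_i)^2+\exp\{-\Lambda_k+K_2k^{3/4}\}. \tag{7}$$

If $n\ge k^2$, we may take $S$ to be a moving average over $k^2$ horizons. Condition (6) then holds at every $i$ if adjacent responses differ by at most $k^{-9/4}/2$. The condition is local, since it lets roughness grow exponentially with the distance from $i$.

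The pilot's MSE enters (7) with coefficient one, and the remainder does not depend on $n$. Whatever accuracy the pilot has at such IRFs is inherited horizon by horizon, up to that remainder.

### 4.2 Lower bound

The converse holds for every covariance matrix and every window length.

**Proposition 3.** *Let $\delta$ be an estimator with $R_J(\delta,\theta)\le\operatorname{tr}\Sigma_J$ for all $\theta$. Then, for all $\theta$,*
$$R_J(\delta,\theta)\ge\operatorname{tr}\Sigma_J\cdot\exp\big\{-\Lambda(\Sigma_J)-32\operatorname{er}(\Sigma_J)^{4/5}\big\}.$$

Under Assumption 1, apply this to the window attaining $\Lambda_k$. Every $k$-safe estimator then satisfies, at every $\theta$,
$$\max_iE_\theta(\delta_i-\theta_i)^2\ge K^{-1}\exp\{-\Lambda_k-32(2k)^{4/5}\}.$$
The pilot $\tilde\theta\equiv0$ has zero MSE at $\theta=0$, where (6) holds at all horizons. So no method can satisfy (7) at all horizons with an exponent exceeding $\Lambda_k+O(k^{4/5})$.

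### 4.3 How short can the windows be?

Suppose the errors are stationary across horizons, with bounded spectral density $f\ge0$:
$$\Sigma_{ij}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\cos((i-j)\omega)\,d\omega,\qquad \Sigma_{ii}=\sigma^2>0,$$
where $f$ is even. Appendix A.2 shows that $\Lambda_k/k$ converges as $k\to\infty$ to
$$\bar\Lambda=\sup_{0\le\nu<1/\|f\|_\infty}\Big\{\nu\sigma^2+\frac1{4\pi}\int_{-\pi}^{\pi}\log(1-\nu f(\omega))\,d\omega\Big\}>0 .$$

**Corollary 3.** *Fix such an $f$, and fix $a>0$ and $\epsilon\in(0,1)$. Let $n\to\infty$.*

*(a) Suppose $(1+\epsilon)a\bar\Lambda^{-1}\log n\le k\le n$. Then any pilot can be made $k$-safe while adding $o(n^{-a})$ to its MSE, uniformly over horizons and over IRFs with $\max_j|\theta_{j+1}-\theta_j|\le(\log n)^{-3}$.*

*(b) Suppose $k\le(1-\epsilon)a\bar\Lambda^{-1}\log n$. Then every $k$-safe estimator satisfies $n^{-1}E_\theta\|\delta-\theta\|^2\ge n^{-(1-\epsilon)a-o(1)}$ at every $\theta$.*

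For example, let $\Sigma=I_n$ and $\theta_j=g(j/n)$, with $g$ in a Hölder ball of order $\alpha$. The minimax average MSE is of order $n^{-2\alpha/(2\alpha+1)}$ (Tsybakov, 2009). The threshold window length for attaining it safely is
$$\frac{2}{1-\log2}\cdot\frac{2\alpha}{2\alpha+1}\cdot\log n .$$
Above the threshold, safety costs nothing to first order, not even in the constant. Below it, the rate is lost.

For $\Sigma_{ij}=\kappa^{|i-j|}$ with $0\le\kappa<1$, the exponent has the closed form
$$\bar\Lambda=\frac{2+2\kappa^2-D}{2(1-\kappa^2)}+\frac12\log\frac{D+1-\kappa^2}{4},\qquad D=\sqrt{1+14\kappa^2+\kappa^4}. \tag{8}$$
At the values $\kappa=0$, $0.5$ and $0.9$ simulated by Plagborg-Møller (2016), it equals $0.153$, $0.079$ and $0.013$. A correlation of $0.9$ thus requires windows nearly twelve times as long as white noise does.

## 5 Limits to safe smoothing

Two features of the analysis might look like artifacts: the weights (1) depend on all horizons, and Assumption 1 restricts persistence. I show that neither can simply be dropped.

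**Proposition 4.** *Let $\ell\ge0$ be an integer, with $\Sigma_{ij}=0$ for $|i-j|>\ell$ and $n\ge2k+4\ell$. Suppose each $\delta_i$ is a function of $\{\hat\theta_j:|j-i|\le\ell\}$. If $\delta$ is $k$-safe, then $\delta=\hat\theta$ almost surely.*

If the first $k$ responses are drawn from a diffuse prior, almost nothing can be gained on them. Safety then leaves almost nothing to lose at the next horizon, and an estimator that cannot lose at a single horizon cannot gain there either. The argument propagates along the whole IRF, including to horizons that never see the first responses. In particular, with white noise and $n$ large relative to the block length and $k$, James-Stein shrinkage within disjoint blocks is not $k$-safe.

**Proposition 5.** *Let $\delta$ be an estimator with $R_J(\delta,\theta)\le\operatorname{tr}\Sigma_J$ for all $\theta$. Then, for all $\theta$,*
$$R_J(\delta,\theta)\ge\big[1-6\{\operatorname{er}(\Sigma_J)-1\}^{1/4}\big]\operatorname{tr}\Sigma_J .$$
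*If $\Sigma_{ij}=1+\min\{i,j\}$ and $J=\{h,\dots,h+k-1\}$, the relative gain on $J$ is therefore at most $6\{(k-1)/(h+1)\}^{1/4}$.*

This is the covariance matrix of cumulated white noise. A differenced IRF with white noise errors can thus be smoothed safely at an exponentially small price. For the corresponding level IRF, the relative gain from any $k$-safe estimator vanishes as $h/k\to\infty$.

## 6 Topics for future research

The results of Section 4 identify the exponent for large $k$. The lower-order terms are not sharp, and the constants are too crude to be informative at the 25 or 50 horizons typical of applications. There, Proposition 1 still certifies safety, but I have not measured the size of the gain by simulation.

Proposition 4 requires a banded covariance matrix, and I do not know whether it holds for all well-conditioned $\Sigma$. It would also be useful to find the price of safety when $\Sigma$ must be estimated and $n$ grows with the sample size.

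## A Technical appendix

### A.1 Notation

Subscripts $I$ and $J$ select subvectors and principal submatrices, and $\Sigma_{\cdot J}$ denotes the columns of $\Sigma$ in $J$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|f\|_\infty$ is the essential supremum. At most $2k^2$ members of $\mathcal J$ lie at any given distance from a horizon.

I use the following fact repeatedly. If $\theta=\Sigma_{\cdot J}\Sigma_J^{-1}x$, then $\theta_J=x$, and the likelihood ratio against $\theta=0$ is
$$\exp\{x'\Sigma_J^{-1}\hat\theta_J-x'\Sigma_J^{-1}x/2\}.$$
So $\hat\theta_J$ is sufficient in this subfamily.

### A.2 Properties of the exponent

The maximizer $\nu_A$ in (4) solves $\operatorname{tr}\{A(I-\nu A)^{-1}\}=2\operatorname{tr}A$. This forces $(1-\nu_A\rho(A))^{-1}\ge2$, so
$$\frac1{2\rho(A)}\le\nu_A<\frac1{\rho(A)}. \tag{9}$$
For $U\sim N(0,A)$ we have $Ee^{\nu\|U\|^2/2}=\det(I-\nu A)^{-1/2}$. Markov's inequality gives
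$$\Pr(\|U\|^2>x)\le\exp\{-\Lambda(A)-\nu_A(x-2\operatorname{tr}A)/2\}. \tag{10}$$

The objective in (4) is the sum of $\phi(\nu\lambda)$ over the eigenvalues $\lambda$ of $A$, where $\phi(x)=x+\frac12\log(1-x)$. We have $\phi(x)\le x/2$ on $[0,1)$. By concavity, $\phi(x)\ge(1-\log2)x$ on $[0,\frac12]$. These two bounds give (5), the lower one by taking $\nu=1/(2\rho(A))$. If $A=I_m$, the lower bound is attained.

**Stationary errors.** Let $A_m$ be the covariance matrix of $m$ consecutive horizons, and let $h_m(\nu)$ be $1/m$ times the objective in (4). Let $h(\nu)$ be the objective defining $\bar\Lambda$. Szegő's theorem (Grenander & Szegő, 1958) states that $m^{-1}\operatorname{tr}F(A_m)\to(2\pi)^{-1}\int F(f(\omega))\,d\omega$ for $F$ continuous on $[0,\|f\|_\infty]$. Also $\rho(A_m)\uparrow\|f\|_\infty$.

Thus $h_m\to h$ on $[0,1/\|f\|_\infty)$, and $\liminf\Lambda(A_m)/m\ge\bar\Lambda$. The convergence is uniform on compact subsets, where the $h_m$ are uniformly Lipschitz. Concavity and $h_m(0)=0$ give
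$$h_m(\nu_{A_m})\le h_m((1-\epsilon)\nu_{A_m})/(1-\epsilon),\qquad \epsilon\in(0,1).$$
For large $m$, the argument on the right is at most $(1-\epsilon/2)/\|f\|_\infty$. Hence $\limsup\Lambda(A_m)/m\le\bar\Lambda/(1-\epsilon)$. It follows that $\Lambda(A_m)/m\to\bar\Lambda$ and $\Lambda_k/k\to\bar\Lambda$. The limit is positive by (5).

For (8), take $f(\omega)=(1-\kappa^2)/(1+\kappa^2-2\kappa\cos\omega)$ and put $y=1+\kappa^2-\nu(1-\kappa^2)$, which exceeds $2\kappa$. The identity
$$\frac1{2\pi}\int_{-\pi}^\pi\log(y-2\kappa\cos\omega)\,d\omega=\log\frac{y+\sqrt{y^2-4\kappa^2}}2$$
gives $h(\nu)=\nu+\frac12\log\{(y+\sqrt{y^2-4\kappa^2})/2\}$. The first-order condition is $\sqrt{y^2-4\kappa^2}=(1-\kappa^2)/2$, that is, $y=D/2$.

### A.3 A nearly minimax scalar estimator gains little

The following is a quantitative form of Blyth's (1951) admissibility argument.

**Lemma 1.** *Let $z\ne0$ and $\epsilon\ge0$, and put $\sigma^2=z'\Sigma z$. Suppose a possibly randomized estimator $\varphi$ satisfies $E_\theta(\varphi-z'\theta)^2\le(1+\epsilon)\sigma^2$ for all $\theta$. Then $E_\theta(\varphi-z'\theta)^2\ge(1-5\epsilon^{1/4})\sigma^2$ for all $\theta$. If $\epsilon=0$, then $\varphi=z'\hat\theta$ almost surely.*

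*Proof.* By translation and scaling, it suffices to consider $\theta=0$ and $\sigma=1$. The bound is trivial for $\epsilon\ge1$, so take $0<\epsilon<1$.

In the subfamily $\theta=x\Sigma z$, the statistic $Z=z'\hat\theta\sim N(x,1)$ is sufficient and $z'\theta=x$. Give $x$ the prior $N(0,1/\epsilon-1)$, and let $Q$ be the marginal law of the data. The posterior has mean $(1-\epsilon)Z$ and variance $1-\epsilon$. Hence $E_Q\{\varphi-(1-\epsilon)Z\}^2\le2\epsilon$.

The density of the law at $\theta=0$ with respect to $Q$ is at most $\epsilon^{-1/2}$. Therefore
$$\{E_0(\varphi-Z)^2\}^{1/2}\le\sqrt2\,\epsilon^{1/4}+\epsilon\le2.5\,\epsilon^{1/4}.$$
The triangle inequality gives the bound. Letting $\epsilon\downarrow0$ covers the case $\epsilon=0$. $\square$

## B Proofs

### B.1 Proof of Proposition 1

Write $u=\hat\theta-\theta$ and $e=\bar\theta-S\hat\theta$, so that
$$\hat\delta_i-\theta_i=u_i-w_ir_i+w_ie_i,\qquad |e_i|\le\eta .$$
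No other property of $e$ will be used. Fix $I\in\mathcal J$, and let $\bar w=\max_{i\in I}w_i$ and $m=E\bar w>0$.

I use the lemma of Stein (1981): $E[u_ig(\hat\theta)]=E[(\Sigma\nabla g(\hat\theta))_i]$ for locally Lipschitz $g$ with polynomially bounded gradient.

**Step 1: the weights.** Taking $J=I$ in (1) gives $w_i\|r_I\|^2\le ct_I$ for $i\in I$. The triangle inequality for $d$ gives $w_i\ge q^{|i-j|}w_j$ for all $i,j$. Hence
$$\bar w\|r_I\|^2\le c\,t_I,\qquad \min_{i\in I}w_i\ge q^{2k-2}\bar w. \tag{11}$$

Let $G_i=(\Sigma\nabla w_i)_i$. The function $1/w_i$ is a maximum of finitely many quadratics in $\hat\theta$. Almost everywhere, its gradient is that of one attaining the maximum. So either $G_i=0$, or there is a $J\in\mathcal J$ with
$$G_i=-2w_i\frac{\sum_{j\in J}C_{ij}r_j}{\|r_J\|^2},\qquad \|r_J\|^2\ge\frac{c\,t_J}{w_i}.$$
Separating the term $j=i$, the numerator is at most $\psi_0t_J|r_i|+v_i\sqrt{t_J}\,\|r_J\|$ in absolute value. In both cases,
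$$|G_i|\le2w_i\gamma_i,\qquad \gamma_i=\frac{\psi_0w_i|r_i|}{c}+v_i\sqrt{\frac{w_i}{c}} .$$
By (11),
$$\|\gamma_I\|\le\sqrt{\bar w/c}\,\big(\psi_0\sqrt{t_I}+\|v_I\|\big)\le\psi\sqrt{\bar w\,t_I/c}. \tag{12}$$

**Step 2: the terms without the pilot.** Stein's lemma with $g=w_ir_i$ gives
$$\sum_{i\in I}E(u_i-w_ir_i)^2=\operatorname{tr}\Sigma_I+E\sum_{i\in I}\big(w_i^2r_i^2-2C_{ii}w_i-2r_iG_i\big).$$
By (11) and (12),
$$\sum_{i\in I}w_i^2r_i^2\le c\,t_I\bar w,\qquad \sum_{i\in I}C_{ii}w_i\ge q^{2k-2}t_I\bar w,\qquad \sum_{i\in I}|r_iG_i|\le2\bar w\|r_I\|\|\gamma_I\|\le2\psi t_I\bar w .$$
Therefore
$$\sum_{i\in I}E(u_i-w_ir_i)^2\le\operatorname{tr}\Sigma_I-(2q^{2k-2}-c-4\psi)\,t_I\,m. \tag{13}$$

**Step 3: the pilot.** The remaining part of $R_I(\hat\delta,\theta)$ is at most
$$2\eta\,E\sum_{i\in I}w_i|u_i|+2\eta\,E\sum_{i\in I}w_i^2|r_i|+\eta^2|I|\,m. \tag{14}$$
By (11) and $\bar w\le1$, the second sum is at most $\bar w\sqrt{c|I|t_I}$.

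For the first sum, define $x\ge0$ by $mx^2=E\sum_{i\in I}w_iu_i^2$. Apply Stein's lemma with $g=w_iu_i$, followed by Cauchy-Schwarz and (12):
$$mx^2\le m\operatorname{tr}\Sigma_I+2E\Big[\Big(\sum_{i\in I}w_iu_i^2\Big)^{1/2}\|\gamma_I\|\Big]\le m\operatorname{tr}\Sigma_I+2\psi\sqrt{t_I/c}\;mx .$$
Thus $x\le\sqrt{t_I}\,(s+2\psi/\sqrt c)$. Cauchy-Schwarz also gives $E\sum_{i\in I}w_i|u_i|\le m\sqrt{|I|}\,x$. Hence (14) is at most
$$\zeta\big(2s+4\psi/\sqrt c+2\sqrt c+\zeta\big)\,t_I\,m .$$
Adding this to (13) proves the inequality. The other claims follow because every window of length at least $k$ is a disjoint union of members of $\mathcal J$. $\square$

### B.2 Proof of Corollary 1

In (a), $C=I_n$, so $\mu=2q^{2k-2}-c-4/k$. This can be made positive because $4/k<2$.

In (b), $C_{ii}=1-1/b$ and $|C_{ij}|\le1/b$ for $j\ne i$. So $\psi_0=1/k$ and $v_i^2\le1/\{b(b-1)\}$. This gives $\psi\le1/k+1/(b-1)$, and hence a positive lower bound on $\mu$ that depends only on $(k,b,c,q)$.

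If $\max_j|(B\theta)_j|\le1$, then $Er_j^2\le2$. Also $t_J\ge|J|/2$. Bounding the maximum in (1) by a sum,
$$E(1/w_i)\le1+\frac4c\sum_{J\in\mathcal J}q^{d(i,J)}\le1+\frac{8k^2}{c(1-q)} .$$
Jensen's inequality bounds $Ew_i$ from below, and Proposition 1 gives the claim. $\square$

### B.3 Proof of Corollary 2

Put $u=\sqrt T(\hat\beta-\beta_T)$. For any $J\in\mathcal J$ containing $i$, (1) gives $w_i|r_i|\le(w_ic\,\hat t_J)^{1/2}$. Since also $|e_i|\le\eta$, the losses are uniformly integrable.

Every subsequence has a further subsequence along which $(u,e)$ converges in distribution and one of two cases holds.

**Case I:** $\|\sqrt TB\beta_T\|\to\infty$. Because $q>0$, every $w_i$ tends to zero in probability. So does $w_ir_i$, by the bound above. The limiting MSE is $\operatorname{tr}\Sigma_I$.

**Case II:** $\sqrt TB\beta_T\to B\theta$ for some $\theta$. The errors converge jointly in distribution to $u_i-w_ir_i+w_ie_i$, where now $u\sim N(0,\Sigma)$, $r=B(\theta+u)$ and $|e_i|\le\eta$. The proof of Proposition 1 bounds the limiting MSE by $\operatorname{tr}\Sigma_I$. $\square$

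### B.4 Proof of Proposition 2

All implied constants depend only on $K$, and $k$ is taken sufficiently large.

**Step 1: safety.** Each row of $\Sigma$ has norm at most $K$, so $|C_{ij}-\Sigma_{ij}|\le K/k$. It follows that $C_{ii}>0$ and, for $J\in\mathcal J$,
$$t_J=\operatorname{tr}\Sigma_J+O(1)\asymp k,\qquad \sum_{j\in J}C_{ij}^2=O(1).$$
Hence $\psi=O(k^{-1/2})$, $s=O(1)$ and $\zeta=O(k^{-1/4})$. Also $q^{2k-2}\ge1-2k^{-1/4}$. Thus $\mu\ge2-c-O(k^{-1/4})$, uniformly over $c\in[1,2]$. Choose $K_1$ so that $\mu>0$, and apply Proposition 1.

**Step 2: a good event.** Fix $i$ and $\theta$ satisfying (6). For $J\in\mathcal J$, write $d=d(i,J)$. Every $j\in J$ has $|i-j|\le d+2k-2$, and $q^{-(k-1)}\le2$. Therefore $\|(B\theta)_J\|\le\eta q^{-d/2}\sqrt{|J|}$.

Let $F$ be the event that, for every $J\in\mathcal J$,
$$\|u_J\|\le q^{-d/2}\big(\sqrt{c\,t_J}-2\eta\sqrt{|J|}\big)\quad\text{and}\quad\max_{j\in J}|(Su)_j|\le\tfrac12\eta q^{-d/2}. \tag{15}$$
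Since $r=B\theta+u-Su$, on $F$ we have $q^d\|r_J\|^2\le ct_J$ for all $J$. So $w_i=1$.

On $F$ we also have $|(S\hat\theta)_i-\theta_i|\le|(Su)_i|+|(B\theta)_i|\le\eta$. The clipping interval thus contains $\theta_i$, and
$$|\hat\delta_i-\theta_i|=|\bar\theta_i-\theta_i|\le|\tilde\theta_i-\theta_i|\quad\text{on }F. \tag{16}$$

**Step 3: its probability.** The square of the first threshold in (15) is
$$q^{-d}\{2\operatorname{tr}\Sigma_J-O(k^{3/4})\}\ge2\operatorname{tr}\Sigma_J-O(k^{3/4})+(q^{-d}-1)\operatorname{tr}\Sigma_J .$$
Here $q^{-d}-1\ge dk^{-5/4}$ and $\operatorname{tr}\Sigma_J\ge k/K$. By (9), $1/(2K)\le\nu_{\Sigma_J}\le K$. Hence, by (10), the first inequality in (15) fails with probability at most
$$\exp\{-\Lambda_k+O(k^{3/4})-dk^{-1/4}/(4K^2)\}.$$

Each $(Su)_j$ has variance at most $K/k^2$. So the second inequality fails with probability at most
$$4k\exp\{-(k^{3/2}+dk^{1/4})/(8K)\}.$$
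There are at most $2k^2$ windows for each $d$, and $\Lambda_k\le k/2$ by (5). Summing the geometric series in $d$ gives
$$\Pr(F^c)\le\exp\{-\Lambda_k+O(k^{3/4})\}.$$

**Step 4: the loss off $F$.** By (2) and (6), $|\hat\delta_i-\theta_i|\le Y$ always, where $Y=|u_i|+|(Su)_i|+3\eta/2$. Then
$$E[Y^21_{F^c}]\le k^2\Pr(F^c)+E[Y^21_{\{Y>k\}}].$$
By Gaussian tail bounds, the last term is at most $\exp(-k^2/K_3)$ for some $K_3$ depending only on $K$. Together with (16), this proves (7). $\square$

### B.5 Proof of Proposition 3

By translation, it suffices to bound $R_0=R_J(\delta,0)$. Put $A=\Sigma_J$ and rescale so that $\rho(A)=1$. Then $\tau=\operatorname{tr}A=\operatorname{er}(A)\ge1$. Let $v$ be a unit eigenvector of $A$ with eigenvalue 1, and set $\epsilon=\tau^{-1/5}/2$.

**Step 1: a prior.** Let $\nu$ be the largest number in $[0,1-\epsilon]$ such that $V=A(I-\nu A)^{-1}$ has $\operatorname{tr}V\le(2+\epsilon)\tau$. Define $h\ge0$ by
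$$h^2=(2+\epsilon)\tau-\operatorname{tr}V .$$
Then $h^2\le1.5\tau$, and $h=0$ unless $\nu=1-\epsilon$.

Draw $x\sim N(hv,V-A)$ and set $\theta=\Sigma_{\cdot J}A^{-1}x$. Let $Q$ be the joint law of $x$ and the data. The prior has
$$E_Q\|x\|^2=(1+\epsilon)\tau .$$
As for any Gaussian vector, $E_Q\|x\|^4\le3(E_Q\|x\|^2)^2$.

**Step 2: the likelihood ratio.** Under $Q$ we can write $\hat\theta_J=hv+V^{1/2}Z$ with $Z$ standard normal. Let $L$ be the ratio of the marginal density of the data to their density at $\theta=0$. By Appendix A.1, $L$ is the ratio of the $N(hv,V)$ and $N(0,A)$ densities at $\hat\theta_J$. Thus
$$\log L=\frac{h^2}2+\frac{h\,v'Z}{\sqrt{1-\nu}}+\frac\nu2Z'VZ+\frac12\log\det(I-\nu A).$$
Its mean under $Q$ is
$$M=\frac{(1-\nu)h^2}2+\frac{\nu(2+\epsilon)\tau}2+\frac12\log\det(I-\nu A)\le\Lambda(A)+1.25\,\epsilon\tau ,$$
where I used $(1-\nu)h^2=\epsilon h^2$. Since $\rho(V)=1/(1-\nu)\le1/\epsilon$, its variance is
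$$\frac{h^2}{1-\nu}+\frac{\nu^2}2\operatorname{tr}V^2\le\frac{2.5\,\tau}\epsilon .$$
Put $y=9\tau^{1/2}\epsilon^{-3/2}$ and $F=\{\log L\le M+y\}$. Chebyshev's inequality gives $Q(F^c)\le2.5\epsilon^2/81$.

**Step 3: change of measure.** The hypothesis implies $E_Q\|\delta_J-x\|^2\le\tau$. Pointwise,
$$\|x\|^2-\|\delta_J-x\|^2\le\min\{\|x\|^2,\ 2\|x\|\|\delta_J\|\}.$$
Taking expectations,
$$\epsilon\tau\le E_Q[\|x\|^21_{F^c}]+2E_Q[\|x\|\|\delta_J\|1_F].$$
By Cauchy-Schwarz, the first term is at most $\sqrt3\cdot1.5\tau\cdot\sqrt{2.5}\,\epsilon/9<\epsilon\tau/2$.

On $F$ we have $L\le e^{M+y}$, so $E_Q[\|\delta_J\|^21_F]\le e^{M+y}R_0$. The second term is therefore at most $2(1.5\,\tau e^{M+y}R_0)^{1/2}$. Rearranging,
$$R_0\ge\frac{\epsilon^2}{24}\,\tau\,e^{-M-y}.$$
Finally, $1.25\epsilon\tau=0.625\tau^{4/5}$ and $y\le25.5\tau^{4/5}$, while
$$\log(24/\epsilon^2)=\log96+0.4\log\tau\le5.1\tau^{4/5}.$$
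These three terms sum to less than $32\tau^{4/5}$. $\square$

### B.6 Proof of Corollary 3

Assumption 1 holds with a constant that does not depend on $n$.

For (a), let $k'=\lceil(1+\epsilon)a\bar\Lambda^{-1}\log n\rceil\le k$. Apply Proposition 2 with $k'$ in place of $k$, taking $S$ to be a moving average over $k'^2$ horizons. Then $|(B\theta)_j|\le k'^2(\log n)^{-3}=O(1/\log n)$, so (6) holds at every horizon for large $n$. The result is $k'$-safe and hence $k$-safe. The remainder in (7) is $n^{-(1+\epsilon)a+o(1)}$.

For (b), let $k'=\lfloor(1-\epsilon)a\bar\Lambda^{-1}\log n\rfloor\ge k$. Apply Proposition 3 to each of $\lfloor n/k'\rfloor$ disjoint windows of length $k'$. On each of them the MSE is at least $k'\sigma^2\exp\{-(\bar\Lambda+o(1))k'\}$. Sum these bounds and divide by $n$. $\square$

### B.7 Proof of Proposition 4

Let $H=\{0,\dots,k-1\}$. For $\tau>0$, draw $x\sim N(0,\tau\Sigma_H)$ independently of $\hat\theta$, and put $\xi=\Sigma_{\cdot H}\Sigma_H^{-1}x$. Define the randomized estimator
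$$\delta^\tau=\delta(\hat\theta+\xi)-\xi .$$
Its MSE at $\theta$ is the average of the MSE of $\delta$ at $\theta+\xi$, so $\delta^\tau$ is $k$-safe. Define its largest loss and its largest gain at horizon $j$:
$$l_j(\tau)=\sup_\theta\{E_\theta(\delta^\tau_j-\theta_j)^2-\Sigma_{jj}\}_+,\qquad g_j(\tau)=\sup_\theta\{\Sigma_{jj}-E_\theta(\delta^\tau_j-\theta_j)^2\}_+ .$$

For $j\in H$ and fixed $\theta$, the error $\delta_j^\tau-\theta_j$ is that of an estimator of $x_j$ based on $\hat\theta+\xi$. By Appendix A.1, the posterior variance of $x_j$ is $\Sigma_{jj}\tau/(1+\tau)$. Hence $g_j(\tau)\le\Sigma_{jj}/(1+\tau)$.

For $j\ge k$, safety on the window $\{0,\dots,j\}$ and Lemma 1 give, respectively,
$$l_j(\tau)\le\sum_{i<j}g_i(\tau),\qquad g_j(\tau)\le5\,\Sigma_{jj}^{3/4}\,l_j(\tau)^{1/4}.$$
By induction on $j$, both quantities tend to zero as $\tau\to\infty$, for every $j\ge k$.

Since $\Sigma$ is banded, $\xi_i=0$ for $i\ge k+\ell$. Therefore $\delta_j^\tau=\delta_j$ for all $\tau$ when $j\ge k+2\ell$. For such $j$, the MSE of $\delta_j$ never exceeds $\Sigma_{jj}$, and Lemma 1 gives $\delta_j=\hat\theta_j$ almost surely.

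Reversing the order of the horizons gives the same conclusion for $j\le n-1-k-2\ell$. The two ranges cover all horizons because $n\ge2k+4\ell$. $\square$

### B.8 Proof of Proposition 5

Let $v$ be a unit eigenvector for the largest eigenvalue of $\Sigma_J$, and put $\epsilon=\operatorname{er}(\Sigma_J)-1$. The claim is trivial if $\epsilon>1$, so assume $\epsilon\le1$.

As an estimator of $v'\theta_J$, the statistic $v'\delta_J$ has MSE at most $\operatorname{tr}\Sigma_J=(1+\epsilon)\rho(\Sigma_J)$. Lemma 1 gives
$$\frac{R_J(\delta,\theta)}{\operatorname{tr}\Sigma_J}\ge\frac{1-5\epsilon^{1/4}}{1+\epsilon}\ge1-5\epsilon^{1/4}-\epsilon\ge1-6\epsilon^{1/4}.$$
In the random walk case, every entry of $\Sigma_J$ lies between $h+1$ and $h+k$. So $\rho(\Sigma_J)\ge k(h+1)$ and $\operatorname{tr}\Sigma_J\le k(h+k)$, which gives $\epsilon\le(k-1)/(h+1)$. $\square$

## References

Barnichon, R. & Brownlees, C. (2019). Impulse Response Estimation by Smooth Local Projections. *Review of Economics and Statistics* 101(3), 522–530.

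Berger, J. O. (1976). Admissible Minimax Estimation of a Multivariate Normal Mean with Arbitrary Quadratic Loss. *Annals of Statistics* 4(1), 223–226.

Bickel, P. J. (1983). Minimax Estimation of the Mean of a Normal Distribution Subject to Doing Well at a Point. In *Recent Advances in Statistics*, 511–528. Academic Press.

Blyth, C. R. (1951). On Minimax Statistical Decision Procedures and Their Admissibility. *Annals of Mathematical Statistics* 22(1), 22–42.

Brown, L. D. (1975). Estimation with Incompletely Specified Loss Functions (the Case of Several Location Parameters). *Journal of the American Statistical Association* 70(350), 417–427.

Brown, L. D. & Low, M. G. (1996). A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation. *Annals of Statistics* 24(6), 2524–2535.

Cai, T. T. (1999). Adaptive Wavelet Estimation: A Block Thresholding and Oracle Inequality Approach. *Annals of Statistics* 27(3), 898–924.

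Cai, T. T. & Silverman, B. W. (2001). Incorporating Information on Neighbouring Coefficients into Wavelet Estimation. *Sankhyā B* 63(2), 127–148.

Chen, C., Pesavento, E. & Vonnak, B. (2026). Estimator Averaging of Local Projection and VAR Impulse Responses. arXiv:2605.05456.

Daniely, A., Gonen, A. & Shalev-Shwartz, S. (2015). Strongly Adaptive Online Learning. In *Proceedings of the 32nd International Conference on Machine Learning*, 1405–1411.

Efron, B. & Morris, C. (1972). Limiting the Risk of Bayes and Empirical Bayes Estimators, Part II: The Empirical Bayes Case. *Journal of the American Statistical Association* 67(337), 130–139.

Grenander, U. & Szegő, G. (1958). *Toeplitz Forms and Their Applications*. University of California Press.

Hansen, B. E. (2016). Efficient Shrinkage in Parametric Models. *Journal of Econometrics* 190(1), 115–132.

James, W. & Stein, C. M. (1961). Estimation with Quadratic Loss. In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, 361–379. University of California Press.

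Jordà, Ò. (2005). Estimation and Inference of Impulse Responses by Local Projections. *American Economic Review* 95(1), 161–182.

Li, K.-C. & Hwang, J. T. (1984). The Data-Smoothing Aspect of Stein Estimates. *Annals of Statistics* 12(3), 887–897.

Nemtyrev, A. & Boldea, O. (2026). Targeted Local Projections. arXiv:2603.00248.

Oman, S. D. (1982). Contracting Towards Subspaces When Estimating the Mean of a Multivariate Normal Distribution. *Journal of Multivariate Analysis* 12(2), 270–290.

Plagborg-Møller, M. (2016). Estimation of Smooth Impulse Response Functions. Working paper, Harvard University, version of May 19.

Shinozaki, N. (1980). Estimation of a Multivariate Normal Mean with a Class of Quadratic Loss Functions. *Journal of the American Statistical Association* 75(372), 973–976.

Stein, C. M. (1981). Estimation of the Mean of a Multivariate Normal Distribution. *Annals of Statistics* 9(6), 1135–1151.

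Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
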